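\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\SSS}{\mathbb S}
\newcommand{\bM}{\mathbf m}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}

\begin{document}

\title[The least isotropic constant of a polytope]{Random polytopes on an $\ell_p$-sphere and the least isotropic constant of a polytope with few vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
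We prove that the isotropic constant of a polytope in $\R^n$, $n\geq2$, with $m\leq 3^n$ vertices exceeds that of the Euclidean ball by a factor of at least $1+c/\log^2(2m/n)$. Up to the value of the constant, this bound is attained in expectation by the symmetric convex hull of $N$ independent points distributed according to the cone measure of an $\ell_p$-sphere, uniformly in $1\leq p<\infty$ and $n<N\leq e^{\sqrt n}$. For every $p\neq 2$, this range cannot be extended to $N\leq e^{a_n\sqrt n}$ with $a_n\to\infty$.
\end{abstract}
\maketitle

\section{Introduction}

Among all convex bodies in $\R^n$, the isotropic constant is smallest precisely for ellipsoids. Bourgain's hyperplane conjecture, now a theorem of Klartag and Lehec \cite{KL}, says that it never exceeds an absolute constant.

While the conjecture was open, random polytopes were examined as possible counterexamples. Boundedness of their isotropic constants was proved by Klartag and Kozma \cite{KK} for Gaussian points, by Alonso-Guti\'errez \cite{A} for points on the Euclidean sphere, and by Dafnis, Giannopoulos and Gu\'edon \cite{DGG} for points in an unconditional body. H\"orrmann, Prochno and Th\"ale \cite{HPT} treated $N\leq e^{\sqrt n}$ points drawn from the cone measure of an $\ell_p$-sphere; see \cite{PTT} for other surfaces. Recently, Kur and Pathak \cite{KP} showed that, with high probability, the isotropic constant of the symmetric Gaussian polytope is within a factor $1+O(\log^{-2}(N/n))$ of that of the ball. They rely on Fleury's description \cite{F} of a Gaussian facet.

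The aim of the present paper is to reverse the question of \cite{HPT}. Can any polytope with the same number of vertices have an isotropic constant substantially closer to that of the ball than a random polytope on an $\ell_p$-sphere? We show that it cannot, for all $p$ and $N$ considered in \cite{HPT}. This determines the order of the least possible excess over the ball for polytopes with up to $e^{\sqrt n}$ vertices, and it shows that the rate of Kur and Pathak is optimal in that range. (For the isoperimetric quotient, related extremal problems were solved up to constant factors by Ball, B\"or\"oczky and Naor \cite{BBN}.) In \cite{HPT} the restriction $N\leq e^{\sqrt n}$ is inherited from a volume estimate for centroid bodies. For our question it turns out to be the true scale at which optimality ends, for every $p\neq2$.

The main tools are
\begin{itemize}
\item an entropy perturbation inside the facets, combined with Maurey's empirical method as used by Carl and Pajor \cite{CP},
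\item a formula for the facets of a random polytope in terms of Ulam floating bodies \cite{HSW},
\item a local limit theorem for distant sections of $\ell_p$-balls, derived from negative association \cite{PW}, and
\item the coupling of cone measure and uniform distribution from \cite{HPT}.
\end{itemize}

The results are stated in Section \ref{sec:res}, and Section \ref{sec:pre} contains background material. The remaining three sections are devoted to the proofs.

\section{Presentation of the results}\label{sec:res}

The isotropic constant of a convex body $K\subset\R^n$ is given by
\[
nL_K^2=\min_{A}\frac1{|AK|^{1+2/n}}\int_{AK}|x|^2\,dx,
\]
where $A$ runs over the invertible affine maps and $|\cdot|$ denotes both volume and Euclidean norm. Writing $\B_p^n$ for the unit ball of $\ell_p^n$, we put
\[
\Delta(K)=\frac{L_K}{L_{\B_2^n}}-1\geq0 .
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $n\geq 2$ and $n<m\leq3^n$, every $n$-dimensional polytope $P$ with at most $m$ vertices satisfies
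\[
\Delta(P)\geq\frac{c}{\log^2(2m/n)} .
\]
\end{theorem}

If $0$ is an interior point of $K$, the cone measure $\bM_K$ is the law of the radial projection to $\partial K$ of a uniform point in $K$. Let $X_1,\dots,X_N$ be independent with law $\bM_{\B_p^n}$ and let $K_N=\conv\{\pm X_1,\dots,\pm X_N\}$.

\begin{theorem}\label{thm:upper}
For every $a\geq1$ there are $c,C>0$, depending only on $a$, such that for $n\geq2$, $1\leq p<\infty$ and $n<N\leq e^{a\sqrt n}$,
\[
\bE\,\Delta(K_N)\leq\frac{C}{\log^2(2N/n)}
\]
and, for $0\leq r\leq cn^{1/3}$,
\[
\bP\Big(\Delta(K_N)>\frac{C}{\log^2(2N/n)}+\frac{Cr}n\Big)\leq e^{-r}.
\]
\end{theorem}

Thus, for $n<N\leq e^{\sqrt n}$, both $\bE\Delta(K_N)$ and the minimum of $\Delta$ over all polytopes with at most $2N$ vertices lie between two absolute multiples of $\log^{-2}(2N/n)$. The dependence on $a$ cannot be removed.

\begin{theorem}\label{thm:range}
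Let $1\leq p<\infty$ with $p\neq2$. If $a\geq a_0(p)$, $n\geq n_0(a,p)$ and $N=\lfloor e^{a\sqrt n}\rfloor$, then
\[
\bP\Big(\Delta(K_N)\geq\frac1{10n}\Big)\geq\frac12 .
\]
\end{theorem}

Here $\log^{-2}(2N/n)\sim1/(a^2n)$. Hence, if $p\ne2$ and $a_n\to\infty$, the first estimate of Theorem \ref{thm:upper} fails on the range $N\leq e^{a_n\sqrt n}$, whatever the constant.

\begin{remark}
We do not determine the best constants. For $p=2$ we make no claim beyond the range of Theorem \ref{thm:upper}.
\end{remark}

\section{Some Preliminaries}\label{sec:pre}

\subsection{General notation}
We write $\vr(K)=(|K|/|\B_2^n|)^{1/n}$, $\sigma$ for the uniform probability on $\SSS^{n-1}$, and $\varphi$ for the standard Gaussian density on $\R$. The positive constants $c,C$ may change from line to line.

\subsection{Second moments}
If $y$ has law $\bM_K$ and $\varrho^n$ is independent and uniform on $[0,1]$, then $\varrho y$ is uniform in $K$. Therefore
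\begin{equation}\label{eq:delta}
\delta(K):=\frac1{\vr(K)^{2}}\int|y|^2\,d\bM_K-1\quad\text{satisfies}\quad(1+\Delta(K))^2\leq1+\delta(K),
\end{equation}
with equality if $K$ is centred and has scalar covariance matrix. Moreover,
\begin{equation}\label{eq:plus}
\int_K\Big(\frac{|x|^2}{\vr(K)^2}-1\Big)_+dx\leq\delta(K)\,|K| .
\end{equation}
Indeed, for $\vr(K)=1$ the left side is at most $\int_K(|x|^2-1)+\int_{\B_2^n}(1-|x|^2)=\frac n{n+2}\delta(K)|K|$.

If $\lambda$ has the Dirichlet law with all $n$ parameters equal to $\alpha$, and $\bar v$ is the mean of the vectors $v_1,\dots,v_n$, then
\begin{equation}\label{eq:dir}
\bE\Big|\sum_i\lambda_iv_i\Big|^2=|\bar v|^2+\frac{1}{n(n\alpha+1)}\sum_i|v_i-\bar v|^2 .
\end{equation}
In the uniform case $\alpha=1$ this equals $(\sum|v_i|^2+|\sum v_i|^2)/(n(n+1))$.

\subsection{Concentration}
Every $L$-Lipschitz function $F$ on $\SSS^{n-1}$ satisfies
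\begin{equation}\label{eq:levy}
\int e^F d\sigma\leq\exp\Big(\int F\,d\sigma+CL^2/n\Big),
\end{equation}
see \cite{AGM}. The next three facts are due to Klartag \cite{K23}, Paouris \cite{P06}, and Carbery and Wright \cite{CW}, respectively.

\begin{proposition}\label{prop:lc}
Let $X$ be a log-concave random vector of dimension at most $n$, $n\geq2$, with covariance matrix $\Sigma$.
\begin{itemize}
\item[(i)] $\Var f(X)\leq C\log n\,\|\Sigma\|_{\rm op}\,\bE|\nabla f(X)|^2$ for smooth $f$.
\item[(ii)] $\bP(|X-\bE X|\geq Cx\|\Sigma\|_{\rm op}^{1/2})\leq e^{-x}$ for $x\geq\sqrt n$.
\item[(iii)] If $Q$ is a polynomial of degree at most $4$, then $(\bE Q(X)^8)^{1/8}$ is at most $C$ times the median of $|Q(X)|$.
\end{itemize}
\end{proposition}

\subsection{The Laplace transform of an $\ell_p$-ball}
Let $U$ be uniform on the dilate $D$ of $\B_p^n$ whose covariance matrix is the identity. Then $|U|\leq n+1$, see \cite{BGVV}. For $\zeta\in\mathbb C^n$ put
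\[
\Phi(\zeta)=e^{-\frac12\sum\zeta_j^2}\,\bE e^{\sum\zeta_jU_j}=e^{-\frac12\sum\zeta_j^2}\,\bE\prod_j\cosh(\zeta_jU_j).
\]

\begin{lemma}\label{lem:Phi}
There are absolute constants $c_0,C$ such that $|\Phi(\zeta)|\leq e^{C\|\zeta\|_4^4}$ whenever $\|\operatorname{Re}\zeta\|_\infty\leq c_0$, and $\Phi(\zeta)\geq e^{-C\|\zeta\|_4^4}$ for real $\zeta$.
\end{lemma}

\begin{proof}
By log-concavity we may choose $c_0$ with $\bE e^{4c_0|U_1|}\leq C$. The lower bound follows from Jensen's inequality and $\log\cosh x\geq x^2/2-x^4/12$.

Write $\zeta_j=\alpha_j+i\beta_j$. For $x\geq0$ we have $|\cosh(\zeta_jx)|\leq f_j(x)g_j(x)$, where
\[
f_j(x)=\cosh(\alpha_jx)\,e^{C\min\{|\zeta_jx|^4,1\}},\qquad g_j(x)=e^{-\frac12\min\{\beta_j^2x^2,1\}}.
\]
This follows from Taylor's formula if $|\zeta_jx|$ is small, and from $|\cosh(\zeta_jx)|\leq\cosh(\alpha_jx)$ otherwise. The $f_j$ increase and the $g_j$ decrease. By \cite{PW}, the variables $|U_1|,\dots,|U_n|$ are negatively associated, so the Cauchy--Schwarz inequality gives
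\[
\Big|\bE\prod_j\cosh(\zeta_jU_j)\Big|^2\leq\prod_j\bE f_j^2(|U_j|)\prod_j\bE g_j^2(|U_j|).
\]
It remains to note that $\bE f_j^2\leq1+\alpha_j^2+C|\zeta_j|^4$ and $\bE g_j^2\leq1-\beta_j^2+C\beta_j^4$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Up to affine maps, polytopes of a given dimension with a bounded number of vertices form a compact family containing no ellipsoid. So we may assume that $n$ is large. Let $P$ be centred, with scalar covariance and $\vr(P)=1$. By \eqref{eq:delta} it suffices to bound $\delta=\delta(P)$ from below, and we may assume $\delta\leq1$.

Triangulate $\partial P$ without new vertices. A point with law $\bM_P$ is of the form $y=\sum\lambda_iv_i$, where the simplex $\conv\{v_1,\dots,v_n\}$ is chosen according to its cone measure and $\lambda$ is independent and uniform. Put $\tau=\bE|y-\bar v|^2$.

\subsection{Step 1: wide simplices increase $\delta$}
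Polar integration gives $\bE|y|^{-n}=|\B_2^n|/|P|=1$. Since $\log|y|^2\leq|y|^2-1$,
\[
\bE\exp\big(-\tfrac n2(|y|^2-1)\big)\leq1 .
\]
Let $0\leq\alpha\leq1$ and define $y'$ like $y$, but with Dirichlet parameter $1+\alpha$. By \eqref{eq:dir},
\[
\bE|y'|^2=1+\delta-\frac{n\alpha\tau}{n+n\alpha+1}\leq1+\delta-\frac{\alpha\tau}3 .
\]
Dirichlet vectors are normalized vectors of independent gamma variables. Hence the relative entropy $\mathcal H$ of $y'$ with respect to $y$ is at most
\[
n\big(\alpha(\log\Gamma)'(1+\alpha)-\log\Gamma(1+\alpha)\big)=n\int_0^\alpha x(\log\Gamma)''(1+x)\,dx\leq n\alpha^2 .
\]
The Gibbs variational principle yields $0\geq-\frac n2(\bE|y'|^2-1)-\mathcal H$, and so $\delta\geq\alpha\tau/3-2\alpha^2$. With $\alpha=\min\{\tau,1\}/12$ we obtain
\begin{equation}\label{eq:tau}
\delta\geq\min\{\tau,1\}^2/72 .
\end{equation}

\subsection{Step 2: the simplices are wide}
Put $q=\log(2m/n)\in[\log2,2n]$ and $k=\lceil n/q\rceil\leq3n/q$. Given $y$, draw $k$ independent vertices of its simplex with probabilities $\lambda_i$, and let $z$ be their mean. By \eqref{eq:dir}, $\bE|z-y|^2=n\tau/k$. Therefore the uniform point $\varrho y$ of $P$ satisfies
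\[
\bE|\varrho y-z|^2\leq\varepsilon:=\frac4{n^2}+\frac{n\tau}k .
\]
The point $z$ takes at most $\binom{m+k}k\leq(3emq/n)^k\leq e^{Cn}$ values. By Markov's inequality, that many balls of radius $\sqrt{2\varepsilon}$ cover half of the volume of $P$, whence $\varepsilon\geq c$. As $n$ is large, $\tau\geq ck/n\geq c/q$. Together with \eqref{eq:tau} this proves the theorem.\hfill$\Box$

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsection{The starting point}
From now on,
\[
s_0=\frac nN,\qquad q=\log\frac Nn,\qquad d=1+\frac n{q^2},\qquad\eta=\min\{q,\sqrt n\}^{-2/3}.
\]
Since $\Delta\leq C$ for all bodies \cite{KL}, we may assume that $q$ exceeds a large constant depending on $a$. Then $n\geq q^2/a^2$ is large as well. The constants in Steps 1 and 2 are absolute. The later ones may depend on $a$, but never on $p$.

We work with $P_N=\conv\{\pm U^{(1)},\dots,\pm U^{(N)}\}$, where the $U^{(i)}$ are independent copies of $U$, and return to $K_N$ at the end. Almost surely $P_N$ is simplicial. For a facet $F$, let $w_F=|\conv(F\cup\{0\})|$ and let $m_F$ be the mean of $|y|^2$ over $F$. Then
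\begin{equation}\label{eq:start}
1+\delta(P_N)=\frac1{\vr(P_N)^2}\sum_F\frac{w_F}{|P_N|}\,m_F .
\end{equation}
As in \cite{KK,HPT}, we bound the volume from below and the second moments from above, and as in \cite{F,KP}, we weight facets by volume. A typical facet at distance $t$ from the origin will satisfy $m_F\leq t^2+2+O(1/q)$, while the volume radius will be governed by $t+1/t$. The point is that $(t+1/t)^2$ contains the same term $2$. For the Euclidean sphere, a related cancellation is used in \cite{GHK}.

\subsection{Step 1: the distribution of the facets}
Write $u\in\R^n\setminus\{0\}$ as $u=\theta/t$ with $\theta\in\SSS^{n-1}$ and $t>0$. Let $f_\theta$ be the density of $Y=\langle U,\theta\rangle$ and let $\pi=\pi_u$ be the law of $U$ given $Y=t$. Put
\[
T(u)=\bP(|Y|>t),\qquad\psi(u)=\bE(|\langle U,u\rangle|-1)_+,\qquad H_u=\int xx^{\mathsf T}d\pi_u .
\]
Let $\bP_u$ be the law of the simplex whose vertices $x_1,\dots,x_n$ have joint density $\det(x_1,\dots,x_n)^2/(n!\det H_u)$ with respect to $\pi_u^{\otimes n}$.

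For $0<s<1$ define $t_s=t_s(\theta)$ by $\bP(|Y|>t_s)=s$. Then $h_s(\theta)=\bE[Y\mid Y>t_s]$ is the support function of an Ulam floating body $M_s\subseteq D$, see \cite{HSW}. Its boundary point with normal $\theta$ is
\[
\nabla h_s(\theta)=\bE[U\mid Y>t_s]=\nabla\psi(\theta/t_s)/s .
\]
Let $M=M_{s_0}$ and $R=\vr(M)$, let $\rho$ be the radial function of $M$, and let $\sigma_M$ be the probability measure $(\rho/R)^n\sigma$. We write $\omega(u)$ for the direction of $\nabla\psi(u)$.

By log-concavity, $t_s$ is a non-negative, increasing and concave function of $\log(1/s)$. So is $h_s=\int_0^1t_{sv}\,dv$. Consequently,
\begin{equation}\label{eq:Ms}
M_s\subseteq\max\{1,(s_0/s)^{1/q}\}\,M\quad\text{for all }s,\qquad M_s\supseteq M\quad\text{for }s\leq s_0 .
\end{equation}

\begin{proposition}\label{prop:facets}
Let $S$ have the beta law with parameters $n+1$ and $N-n$. There is a measure $\mu$ on $\R^n$ such that, for measurable $\phi,g\geq0$,
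\[
\bE\sum_Fw_F\phi(F)=|M|\int\bE_u\phi\;d\mu(u),\qquad\int g(\nabla\psi)\,d\mu=\frac1{|M|}\bE\int_{M_S}g(Sy)\,dy .
\]
Moreover, $T(u)\leq s$ if and only if $\nabla\psi(u)\in sM_s$.
\end{proposition}

\begin{proof}
There are $2^n\binom Nn$ candidates for a facet. A candidate lying in $\{\langle\cdot,u\rangle=1\}$ is a facet with conditional probability $(1-T(u))^{N-n}$, and then $w_F=|\det|/n!$. By the Blaschke--Petkantschin formula, the law of $n$ independent copies of $U$ is $|\det|\,(tf_\theta(t))^n\,d\pi_u^{\otimes n}\,du$. The distributional Hessian of $\psi$ is $2tf_\theta(t)H_u$. This gives the first identity with
\[
d\mu=\frac1{|M|}\binom Nn(1-T(u))^{N-n}\det\nabla^2\psi(u)\,du .
\]
The Legendre transform of $\psi$ satisfies $\psi^*(\nabla\psi(u))=\langle u,\nabla\psi(u)\rangle-\psi(u)=T(u)$. The set $\{\psi^*\leq s\}$ has support function $\inf_{t>0}(st+\bE(|Y|-t)_+)=sh_s(\theta)$, which proves the last claim.

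The map $\nabla\psi$ is Lipschitz, because $tf_\theta(t)\leq1/2$. Almost every point of $\{\psi^*<\infty\}$ has exactly one preimage, because $\psi^*$ is differentiable there. Substituting $y=\nabla\psi(u)$ and writing $(1-\psi^*)^{N-n}=\int_{\psi^*}^1(N-n)(1-s)^{N-n-1}ds$ yields the second identity.
\end{proof}

\begin{lemma}\label{lem:mu}
\begin{itemize}
\item[(i)] $\mu(\R^n)\geq c$, and $\mu(\omega\in\Gamma)\leq e^{Cd}\sigma_M(\Gamma)$ for Borel sets $\Gamma\subseteq\SSS^{n-1}$.
\item[(ii)] $\mu(|\log(T/s_0)|>rq/n)\leq e^{Cd-r}$ for $r>0$.
\item[(iii)] $\int_{\{T>C_0s_0\}}(1-T)^{-2}d\mu\leq e^{-5n}$ for a suitable absolute constant $C_0$. The same holds for $N-1$ points, with $s_0$ and $M$ unchanged.
\end{itemize}
\end{lemma}

\begin{proof}
For $|x|\leq n/2$ we have $(\log\Gamma)'(n+1+x)=\log n+O((1+|x|)/n)$, and likewise with $N$ in place of $n$. Therefore
\begin{equation}\label{eq:beta}
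\bE(S/s_0)^k\leq e^{C(1+k^2/n)},\qquad|k|\leq n/2 .
\end{equation}
Also $\bP(S\leq s_0)=\bP(\mathrm{Bin}(N,s_0)>n)\geq c$. With \eqref{eq:Ms} this gives (i).

For $s_1=s_0e^{rq/n}$ we have $\mu(T>s_1)\leq\bP(S>s_1)\leq e^{Cd-r}$, by \eqref{eq:beta} with $k=n/q$. For $s_1=s_0e^{-rq/n}$ and $s'=\min\{S,s_1\}$,
\[
\mu(T\leq s_1)\leq\bE\Big[\Big(\frac{s'}S\Big)^n\Big(\frac{s_0}{s'}\Big)^{n/q}\Big]\leq\Big(\frac{s_0}{s_1}\Big)^{n/q}\bE\Big(\frac{s_1}S\Big)^{2n/q}\leq e^{Cd-r}.
\]
The integral in (iii) is at most $\bE[(1-S)^{-2}\mathbf 1_{\{S>C_0s_0\}}]\leq C\,\bP(S>C_0s_0)^{1/2}$. Now use \eqref{eq:beta} with $k=n/2$, which also holds for $N-1$ points.
\end{proof}

\subsection{Step 2: the volume}

\begin{proposition}\label{prop:vol}
For $0\leq r\leq n$ we have $\bP(|P_N|\leq e^{-r}|M|)\leq e^{Cd-r}$.
\end{proposition}

\begin{proof}
We use the entropy method, see \cite{BLM}. Put $W_0=e^{-n}|M|$, $W=|P_N|+W_0$, $W'=|P_{N-1}|+W_0$ and $\gamma=W/W'-1\geq0$. Let $\bE_N$ denote expectation over $U^{(N)}$. Adding $\pm U^{(N)}$ adds pyramids over the visible facets, so
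\[
W-W'\leq\sum_Fw_F\xi_F,\qquad\xi_F=(|\langle u_F,U^{(N)}\rangle|-1)_+ ,
\]
where $F\subset\{\langle\cdot,u_F\rangle=1\}$ runs over the facets of $P_{N-1}$. With $T=T(u_F)$, log-concavity bounds the conditional probability of $\{\xi_F>x\}$ by $T^{1+x}$. Hence $\bE_N\xi_F^j\leq2T/\log^j(1/T)$ for $j=1,2$. By Jensen's inequality,
\[
\bE_N\gamma^j\leq\frac{Cs_0}{q^{j}}+\frac B{W'},\qquad B=2\sum_{T(u_F)>C_0s_0}\frac{w_F}{(1-T(u_F))^2},
\]
and $\bE B\leq e^{-3n}W_0$ by Lemma \ref{lem:mu}(iii).

Let $|\beta|\leq1$. Since $W'\geq W_0$ and $\bE W'\leq e^{2n}W_0$, we have $\bE W'^\beta\geq e^{-2n}W_0^\beta$. Thus
\[
\bE[W'^\beta\gamma^j]\leq Cs_0q^{-j}\,\bE W'^\beta+W_0^{\beta-1}\bE B\leq Cs_0q^{-j}\,\bE W'^\beta .
\]
Note that $|(1+\gamma)^\beta-1|\leq|\beta|\gamma$. The case $j=1$ therefore gives $\bE W'^\beta\leq2\bE W^\beta$. Tensorization of entropy and the bound $\Ent f\leq\bE(f-b)^2/b$, valid for constants $b>0$, now give
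\[
\Ent(W^\beta)\leq N\beta^2\,\bE[W'^\beta\gamma^2]\leq Cd\beta^2\,\bE W^\beta .
\]
This says that $\beta^{-1}\log\bE W^\beta$ has derivative at most $Cd$. Integration over $[-1,1]$ yields $\bE W\cdot\bE W^{-1}\leq e^{Cd}$. Since $\bE W\geq c|M|$, Markov's inequality for $W^{-1}$ completes the proof.
\end{proof}

\subsection{Step 3: distant sections}
Let $G_\ell=\{\theta\in\SSS^{n-1}:\|\theta\|_6\leq\ell\eta\}$. Write $\Pi$ for the orthogonal projection onto $\theta^\perp$, $V=\Pi U$ and $c_1=c_0/4$.

Let $\theta\in G_{30}$. Then $\|\theta\|_\infty\leq Cq^{-2/3}$ and $\|\theta\|_4^4\leq\|\theta\|_6^3\leq Cq^{-2}$. By Lemma \ref{lem:Phi}, $\Phi(\tau\theta+b)$ is bounded for complex $|\tau|\leq8\sqrt q$ and $|b|\leq2c_1$, and it is bounded below at the real points of this region. On half of the region, Cauchy's estimates bound the derivatives in unit directions, and each derivative $\partial_\theta$ in direction $\theta$ gains a factor $q^{-1/2}$. We use this repeatedly.

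\begin{lemma}\label{lem:llt}
For $\theta\in G_{30}$, $0<t\leq4\sqrt q$ and $b\in\theta^\perp$ with $|b|\leq c_1$,
\[
f_\theta(t)\,\bE_\pi e^{\langle b,V\rangle}=\varphi(t)\,e^{|b|^2/2}\Big[\big(\Phi-\tfrac12\partial_\theta^2\Phi\big)(t\theta+b)+O(q^{-3/2})\Big].
\]
\end{lemma}

\begin{proof}
Let $z=t\theta+b$ and let $g$ be the density of $Y-t$ when the law of $U$ is tilted by $e^{\langle z,U\rangle}$. Then $g$ is log-concave, with characteristic function $e^{-\xi^2/2}\chi(\xi)$, where $\chi(\xi)=\Phi(z+i\xi\theta)/\Phi(z)$. The claim is that $g(0)=\varphi(0)(1+\chi''(0)/2)+O(q^{-3/2})$.

For real $|\xi|\leq cq$, Lemma \ref{lem:Phi} gives $|\chi(\xi)|\leq Ce^{C\xi^4/q^2}\leq Ce^{\xi^2/8}$. Together with Cauchy's estimates for $|\xi|\leq\sqrt q$, this yields
\[
\chi(\xi)=1+\chi'(0)\xi+\tfrac12\chi''(0)\xi^2+O(q^{-3/2}e^{\xi^2/4}),\qquad|\xi|\leq cq .
\]
Let $\vartheta$ be an even probability density with variance $O(q^{-2})$ whose Fourier transform is supported in $[-cq,cq]$, and let $\tilde g=g*\vartheta$. By Fourier inversion,
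\[
\tilde g=\varphi+O(q^{-1/2}),\qquad|\tilde g''|\leq C,\qquad\tilde g(0)=\varphi(0)(1+\tfrac12\chi''(0))+O(q^{-3/2}).
\]

It remains to remove the smoothing. The density $g$ gives mass at least $c$ to both $[-3,-2]$ and $[2,3]$. By log-concavity, $g\leq C$ on $\R$ and $g\geq c$ on $[-2,2]$. Hence, on $[-1,1]$, $g$ is $C$-Lipschitz and $g(x)-C_1x^2$ is concave for some $C_1$. In particular, $|g-\tilde g|\leq C/q$ on $[-\frac12,\frac12]$. So
\[
J(x)=2g(0)-g(x)-g(-x)+2C_1x^2
\]
satisfies $|J(x)|\leq C(x^2+1/q)$ on $\R$. It is also even and convex on $[-1,1]$, with $J(0)=0$. Comparison with $J(q^{-1/2})$ improves the bound to $|J(x)|\leq C(x^2+|x|q^{-1/2})$. Integrating against $\vartheta$ gives $|g(0)-\tilde g(0)|\leq Cq^{-3/2}$.
\end{proof}

\begin{lemma}\label{lem:sec}
For $\theta\in G_{30}$ and $0<t\leq4\sqrt q$,
\begin{itemize}
\item[(i)] $\bE_\pi e^{\langle b,V\rangle}\leq C$ for $|b|\leq c_1$,
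\item[(ii)] $|\bE_\pi V-\Pi\nabla\log\Phi(t\theta)|\leq Cq^{-3/4}$ and $|\bE_\pi V|\leq Cq^{-1/2}$,
\item[(iii)] $\bE_\pi|V|^2\leq n(1+C/q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Divide the formula of Lemma \ref{lem:llt} by its case $b=0$. This gives (i) and, for $b\in\theta^\perp$ with $|b|=q^{-3/4}$,
\[
\langle b,\bE_\pi V\rangle\leq\log\bE_\pi e^{\langle b,V\rangle}=\langle b,\nabla\log\Phi(t\theta)\rangle+O(q^{-3/2}).
\]
The first part of (ii) follows. For the second, write $\Phi(\zeta)=\Psi(\zeta_1^2,\dots,\zeta_n^2)$ with $\Psi$ entire and symmetric. Put $x_j=t^2\theta_j^2$ and let $x_k$ be the smallest of these numbers. As a function of its $j$th and $k$th variables, $\Psi$ is bounded on the bidisc of radius $c_0^2$, and $(\partial_j-\partial_k)\Psi$ vanishes on the diagonal. Hence $|(\partial_j-\partial_k)\Psi(x)|\leq Cx_j$. Now
\begin{equation}\label{eq:grad}
\partial_j\log\Phi(t\theta)=2t\theta_j\,\partial_k\log\Psi(x)+2t\theta_j\,(\partial_j-\partial_k)\log\Psi(x).
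\end{equation}
The first terms form a multiple of $\theta$, so $|\Pi\nabla\log\Phi(t\theta)|\leq Ct^3\|\theta\|_6^3\leq Cq^{-1/2}$.

For (iii), take $b=c_1n^{-1/2}\Pi\varepsilon$ with $\varepsilon\in\{\pm1\}^n$. Then $\|b\|_4\leq Cq^{-1/2}$, so $\tau\mapsto\Phi(t\theta+\tau b)$ is bounded for complex $|\tau|\leq c\sqrt q$. Thus $\Phi(t\theta+b)+\Phi(t\theta-b)=2\Phi(t\theta)+O(1/q)$. Averaging Lemma \ref{lem:llt} over $\varepsilon$, we get
\[
\bE_\pi\prod_j\cosh(c_1V_j/\sqrt n)\leq e^{c_1^2/2}(1+C/q).
\]
By Jensen's inequality and (i), the logarithm of the left side is at least $\frac{c_1^2}{2n}\bE_\pi|V|^2-C/n$.
\end{proof}

\subsection{Step 4: the floating bodies}
Put $t_0=\sqrt{2q-\log q}$.

\begin{lemma}\label{lem:float}
Let $|\log(s/s_0)|\leq1$.
\begin{itemize}
\item[(i)] On $G_{30}$ we have $t_s=t_0+O(q^{-1/2})$, $h_s^2=t_s^2+2+O(1/q)$ and $|\nabla h_s(\theta)-t_0\theta|\leq Cq^{-1/2}$.
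\item[(ii)] Every subgradient $w$ of $\frac12t_0^2\|\cdot\|_{M_s}^2$ at a point $\omega\in G_{20}$ satisfies $|w-\omega|\leq C/q$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:Phi}, $\bP(Y>4\sqrt q)\leq Ce^{-8q}$. So this event contributes only $O(e^{-4q})$ to the expectation of any $|\langle U,b\rangle|$ with $|b|=1$, which is negligible below. For $\sqrt q\leq t\leq2\sqrt q$ and $0\leq v\leq4\sqrt q-t$, Lemma \ref{lem:llt} gives $c\leq f_\theta(t)/\varphi(t)\leq C$ and
\[
f_\theta(t+v)=f_\theta(t)\,e^{-tv}\big(1+O(v^2+1/q)\big).
\]
Hence $\int_0^\infty v^jf_\theta(t+v)\,dv=f_\theta(t)\,t^{-j-1}(1+O(1/q))$ for $j=0,1$. It follows that $t_s^2=t_0^2+O(1)$ and $h_s=t_s+t_s^{-1}(1+O(1/q))$. Lemma \ref{lem:sec}(ii) gives $|\Pi\nabla h_s(\theta)|\leq Cq^{-1/2}$, and (i) follows.

The function in (ii) is the Legendre transform of $\phi=h_s^2/(2t_0^2)$, so $\nabla\phi(w)=\omega$. By (i), $|\nabla\phi(x)-x|\leq C_1|x|/q$ on the cone over $G_{30}$. Suppose that $|w-\omega|>3C_1/q$, and let $x\in[\omega,w]$ have distance $3C_1/q$ from $\omega$. Then $x$ lies in that cone, so $\langle\nabla\phi(w)-\nabla\phi(x),x-\omega\rangle<0$. This contradicts the monotonicity of $\nabla\phi$.
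\end{proof}

\begin{lemma}\label{lem:sigmaM}
There is $c_*>0$ such that, with $r_*=c_*n\eta^2$,
\[
\int_{G_{14}}(\rho/R)^{n}\,d\sigma_M\leq e^{Cd},\qquad\sigma_M(G_{12}^c)\leq e^{-r_*},\qquad\sqrt q\leq R\leq2\sqrt q .
\]
\end{lemma}

\begin{proof}
The mean of $\|\cdot\|_6$ on the sphere is at most $(15n^{-2})^{1/6}\leq2\eta$, so $\sigma(G_3^c)\leq e^{-cn\eta^2}$. By Lemma \ref{lem:float}(ii), $\rho=t_0(1+O(1/q))$ on $G_{20}$. Moreover, $\log\rho$ is $C/q$-Lipschitz on $G_{14}$. For points at distance more than $1$ this follows from the previous estimate. For closer points, apply Lemma \ref{lem:float}(ii) along the chord, which stays in the cone over $G_{20}$.

Extend $F=n\log(\rho/R)$ from $G_{14}$ to a $Cn/q$-Lipschitz function on the sphere, with mean $\bar F$. By \eqref{eq:levy} and the Cauchy--Schwarz inequality,
\[
\sigma_M(G_3)\geq\frac{\sigma(G_3)^2}{\int e^{-F}d\sigma}\geq e^{\bar F-Cd},\qquad\sigma_M(G_{14}\setminus G_3)\leq e^{\bar F+Cd}\sigma(G_3^c)^{1/2}.
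\]
Thus $\bar F\leq Cd$, and \eqref{eq:levy} for $2F$ gives the first claim. Since $d\leq2n\eta^3$, we also get $\sigma_M(G_{14}\setminus G_3)\leq e^{-cn\eta^2}\sigma_M(G_3)$.

Outside $G_{14}$ we use convexity. The function
\[
I(x)=|\{y\in M:\|y\|_6\leq x\eta t_0\}|/|M|
\]
is log-concave, $I(n^2)=1$, and $I(6)\geq\sigma_M(G_3)\geq(0.9\,t_0/R)^n$. A point counted in $I(7)-I(6)$ either has length at most $t_0/2$ or has its direction in $G_{14}\setminus G_3$. Hence $I(7)\leq(1+\varepsilon)I(6)$ with $\varepsilon=2e^{-cn\eta^2}$, and log-concavity forces $I(6)\geq e^{-n^2\varepsilon}$. A point with direction outside $G_{12}$ either has length at most $t_0/2$ or is not counted in $I(6)$. So $\sigma_M(G_{12}^c)\leq(n^2+1)\varepsilon$, which suffices since $n\eta^2\geq n^{1/3}$. The bounds on $R$ follow from $\frac12\leq\sigma_M(G_{12})\leq1$.
\end{proof}

Note that $c_*n^{1/3}\leq r_*\leq n/q$ and that $r_*/d$ is large. Call $u=\theta/t$ \emph{regular} if $|\log(T/s_0)|\leq1$ and $\omega(u)\in G_{12}$. By Lemmas \ref{lem:mu} and \ref{lem:sigmaM},
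\begin{equation}\label{eq:irr}
\mu(u\text{ is not regular})\leq e^{Cd-r_*}.
\end{equation}
The point $\nabla h_T(\theta)\in\partial M_T$ has direction $\omega(u)$ and normal $\theta$, and $t=t_T(\theta)$. For regular $u$, Lemma \ref{lem:float} therefore gives $|\theta-\omega(u)|\leq C/q$, $\theta\in G_{30}$ and $t=t_0+O(q^{-1/2})$.

Let $r\leq r_*$. By the same lemmas and Markov's inequality, outside a set of $\mu$-measure $e^{Cd-r}$ the vector $u$ is regular, $T\geq s_0e^{-rq/n}$ and $\rho(\omega(u))\leq Re^{r/n}$. For such $u$, \eqref{eq:Ms} yields
\begin{equation}\label{eq:height}
t^2+2-C/q\leq h_T(\theta)^2\leq|\nabla h_T(\theta)|^2\leq e^{4r/n}R^2 .
\end{equation}

\subsection{Step 5: the second moment of a facet}

\begin{proposition}\label{prop:mF}
If $u$ is regular and $0\leq r\leq n/q$, then
\[
\bP_u\big(m_F>t^2+2+4rq/n\big)\leq e^{Cd-r}.
\]
\end{proposition}

\begin{proof}
Let $\Sigma$ be the covariance of $V$ under $\pi$, as an operator on $\theta^\perp$. By Lemma \ref{lem:sec}(i), $\|\Sigma\|_{\rm op}\leq C$. Under $\bP_u$ each vertex has the law
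\[
d\nu=\tfrac1n\langle H_u^{-1}x,x\rangle\,d\pi=\tfrac1n\big(1+|\Sigma^{-1/2}(V-\bE_\pi V)|^2\big)\,d\pi .
\]
For bounded $f\geq0$, the Cauchy--Binet formula and the arithmetic-geometric mean inequality give
\begin{equation}\label{eq:dom}
\bE_u\prod_{i=1}^nf(x_i)=\det\Big(H_u^{-1}\int f(x)\,xx^{\mathsf T}d\pi\Big)\leq(\bE_\nu f)^n .
\end{equation}
By Proposition \ref{prop:lc}(i), $\Var_\pi(d\nu/d\pi)\leq C\log n/n$ and $\Var_\pi|V|^2\leq Cn\log n$. Hence
\begin{equation}\label{eq:nupi}
|\bE_\nu f-\bE_\pi f|^2\leq C\,\frac{\log n}n\Var_\pi f ,
\end{equation}
and Lemma \ref{lem:sec} gives
\[
|\bE_\nu V|\leq\frac C{\sqrt q},\qquad\bE_\nu|V|^2\leq n\Big(1+\frac Cq\Big),\qquad\bE_\nu e^{\langle b,V\rangle}\leq C\quad(|b|\leq c_1/2).
\]

Let $\beta=1/(2nq)$. Since $\beta|V|^2\leq|V|/q$, Proposition \ref{prop:lc}(ii) and \eqref{eq:nupi} show that $\bE_\nu|V|^4e^{\beta|V|^2}\leq Cn^2$. Using $e^x\leq1+x+x^2e^x$, we get
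\begin{equation}\label{eq:sq}
\big(\bE_\nu e^{\beta|V|^2}\big)^n\leq\exp\Big(\frac n{2q}+Cd\Big).
\end{equation}
Write $V^{(i)}=\Pi x_i$ and $A=n^2(1+2rq/n)\leq3n^2$. By \eqref{eq:dom} and \eqref{eq:sq}, we have $\bP_u(\sum|V^{(i)}|^2>A)\leq e^{Cd-r}$.

Next, let $\Omega(x)=\int e^{x\omega_1}d\sigma(\omega)$. Its logarithmic derivative $y$ solves $(x^{n-1}y)'=x^{n-1}(1-y^2)$. So $x/n-x^3/n^3\leq y\leq x/n$ for $x\geq0$, and
\[
\frac{x^2}{2n}-\frac{x^4}{4n^3}\leq\log\Omega(x)\leq\frac{x^2}{2n}.
\]
By the bounds on $\nu$, the function $\omega\mapsto n\log\bE_\nu e^{\langle\omega,V\rangle/\sqrt q}$ is $Cn/q$-Lipschitz on $\SSS^{n-1}$. By Jensen's inequality and \eqref{eq:sq}, its mean is at most $n/(2q)+Cd$. Thus \eqref{eq:dom} and \eqref{eq:levy} give
\[
\bE_u\,\Omega\Big(q^{-1/2}\Big|\sum_iV^{(i)}\Big|\Big)\leq\exp\Big(\frac n{2q}+Cd\Big).
\]
Since $\log\Omega(\sqrt{A/q})\geq n/(2q)+r-3d$, we get $\bP_u(|\sum V^{(i)}|^2>A)\leq e^{Cd-r}$. Outside the two exceptional events, \eqref{eq:dir} gives $m_F\leq t^2+2A/n^2$.
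\end{proof}

\subsection{Completion of the proof}
By \eqref{eq:height} and Proposition \ref{prop:mF}, there is $C_1$ such that
\[
\int\bP_u\big(m_F>R^2(1+C_1r/n)\big)\,d\mu\leq e^{Cd-r},\qquad d\leq r\leq r_* .
\]
Let $d\leq r\leq r_*/4$. Integrating this tail bound and using $m_F\leq n^2R^2$, we find
\[
\bE\sum_Fw_F\Big(\frac{m_F}{R^2}-1-\frac{2C_1r}n\Big)_+\leq\frac{|M|}n\,e^{Cd-2r}.
\]
With probability at least $1-e^{Cd-r}$, this sum is at most $e^{-r}|M|/n$ and, by Proposition \ref{prop:vol}, $|P_N|\geq e^{-r}|M|$. Then \eqref{eq:start} gives $\delta(P_N)\leq Cr/n$.

We pass to $K_N$ by a quantitative form of the coupling in \cite{HPT}. After dilating $\B_p^n$ to $D$, we may write $U^{(i)}=e^{-E_i/n}X_i$, with independent standard exponential variables $E_i$ that are independent of the $X_i$. Then $P_N\subseteq K_N$. Given the $X_i$, triangulate $\partial K_N$ without new vertices. A uniform point of $K_N$ is $x=\varrho\sum_{j}\pm\lambda_jX_{i_j}$, where the $n$ indices are distinct and $\lambda_j=E_j'/\sum_kE_k'$ for further independent exponential variables. Thus $\|x\|_{P_N}\leq\sum_j\lambda_je^{E_{i_j}/n}$. By truncation at $n^{1/3}$ and Bernstein's inequality, with probability at least $1-Ce^{-cn^{1/3}}$,
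\[
\max_jE_{i_j}\leq n,\qquad\sum_jE_j'\geq\frac n2,\qquad\sum_jE_j'E_{i_j}\leq2n .
\]
In that case $\|x\|_{P_N}\leq1+8/n$. By Markov's inequality, with probability at least $1-Ce^{-cn^{1/3}}$,
\begin{equation}\label{eq:couple}
|K_N\setminus(1+8/n)P_N|\leq n^{-3}|K_N|,\qquad\text{and hence}\qquad|K_N|\leq2e^8|P_N| .
\end{equation}
On this event, \eqref{eq:plus} applied to $(1+8/n)P_N$ gives
\[
\frac1{|K_N|}\int_{K_N}|x|^2dx\leq\Big(1+\frac8n\Big)^2\vr(K_N)^2\big(1+e^8\delta(P_N)\big)+\frac{(n+1)^2}{n^3}.
\]
Consequently, for $d\leq r\leq r_*/4$,
\begin{equation}\label{eq:final}
\bP\big(\delta(K_N)>Cr/n\big)\leq e^{Cd-r}+Ce^{-cn^{1/3}}.
\end{equation}
Replace $r$ by $r+C_2d$ with $C_2$ large, and note that $d/n\leq C/q^2$. By \eqref{eq:delta}, this is the tail bound of Theorem \ref{thm:upper}. Integrating it and using $\Delta\leq C$ gives the bound on the expectation.\hfill$\Box$

\section{Proof of Theorem \ref{thm:range}}

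We keep the notation and the coupling of Section \ref{sec:upper}. Fix $p\neq2$ and $a\geq2$, and let $n\to\infty$, so that $q\sim a\sqrt n$, $\eta=n^{-1/3}$ and $d\leq2$. In this section $c$ and $C$ are \emph{absolute}, whereas $O(\cdot)$ and $o(\cdot)$ may depend on $a$ and $p$. We write $x^3=(x_j^3)_{j\leq n}$. We shall distinguish $K_N$ from an ellipsoid by means of the harmonic polynomial
\[
Q(x)=\sum_jx_j^4-\frac3{n+2}|x|^4 .
\]

Let $Z$ have variance $1$ and density proportional to $e^{-b_p|x|^p}$, and let $\kappa=\bE Z^4-3$. Then $\kappa\neq0$. Indeed, the logarithm of the ratio of this density to $\varphi$ is strictly convex or strictly concave in $x^2$. So the two densities cross at most twice on $(0,\infty)$, and their moments of orders $0$, $2$ and $4$ cannot all agree.

\subsection{Step 1: the drift of a facet}
Let $u$ be regular; all estimates are uniform in $u$. Fix $j\neq k$, and let $\zeta^0$ be $t\theta$ with these two coordinates set to zero. We claim that, uniformly for complex $|z|,|z'|\leq c_0$,
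\begin{equation}\label{eq:fact}
\frac{\Phi(\zeta^0+ze_j+z'e_k)}{\Phi(\zeta^0)}\longrightarrow\phi(z)\phi(z'),\qquad\phi(z)=e^{-z^2/2}\,\bE e^{zZ}=1+\frac{\kappa z^4}{24}+\cdots .
\end{equation}
Given $(U_j,U_k)$, the other coordinates are distributed as $\varrho U'$. Here $U'$ is uniform on the central section of $D$, $\varrho\leq1$, and $1-\varrho=O(1/n)$ in probability. The function $\Lambda(\varrho)=\log\bE e^{\varrho\langle\zeta^0,U'\rangle}$ is non-negative, convex and increasing. Lemma \ref{lem:Phi}, applied to $4\zeta^0$, gives $\Lambda'(1)\leq\Lambda(2)=O(q)=o(n)$. So $e^{\Lambda(\varrho)-\Lambda(1)}$ is at most $1$ and tends to $1$ in probability. The pair $(U_j,U_k)$ converges in law to two independent copies of $Z$ by \cite{SZ}, and $\bE e^{4c_0|U_j|}\leq C$. This proves \eqref{eq:fact}.

By \eqref{eq:fact}, $(\partial_j-\partial_k)^2\log\Psi=\kappa/6+o(1)$ when the $j$th and $k$th variables are $o(1)$. So in \eqref{eq:grad} we have $(\partial_j-\partial_k)\log\Psi(x)=(\kappa/12+o(1))(x_j-x_k)$. Together with Lemma \ref{lem:sec}(ii) and \eqref{eq:nupi}, this gives
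\begin{equation}\label{eq:drift}
\bar v:=\bE_\nu V=\frac\kappa6\,t^3\,\Pi\theta^3+o(n^{-1/4}),\qquad|\bar v|=O(n^{-1/4}).
\end{equation}
Moreover, Lemma \ref{lem:llt} with $b=\pm c_1\Pi e_j$ and \eqref{eq:fact} give $\bE_\pi e^{\pm c_1V_j}=\bE e^{c_1Z}+o(1)$. Hence $\bE_\nu V_j^2\leq C$ by \eqref{eq:nupi}.

\subsection{Step 2: the mean of $Q$ on $P_N$}
The divergence theorem for the field $|x|^2x^3$ gives
\begin{equation}\label{eq:div}
\frac1{|P_N|}\int_{P_N}Q=\frac n{n+2}\int\Xi\,d\bM_{P_N},\qquad\Xi(y)=\langle y^3,\,y-|y|^2u\rangle,
\end{equation}
where $u$ belongs to the facet containing $y$. Writing $y=t\theta+z$ with $z\perp\theta$, we have $y-|y|^2u=z-|z|^2\theta/t$. Therefore
\[
|\Xi-t^3\langle\theta^3,z\rangle|\leq C\Big(t^2\sum_j\theta_j^2z_j^2+t^2|z|^2\|\theta\|_4^4+\Big(1+\frac{|z|^2}{t^2}\Big)\|z\|_4^4\Big).
\]

Let $u$ be regular and let $y$ be uniform in a simplex with law $\bP_u$. For a unit vector $b$, \eqref{eq:dom} gives
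\[
\bE_u\exp\Big(\pm n^{-1/2}\sum_i\langle b,V^{(i)}-\bar v\rangle\Big)\leq\exp\big(\tfrac12\bE_\nu\langle b,V\rangle^2+o(1)\big).
\]
Apply \eqref{eq:dir} and Proposition \ref{prop:lc}(iii) conditionally on the vertices. It follows that $\langle b,z-\bar v\rangle$ has $L_8$-norm $O(n^{-1/2})$, and that $\bE_u(z_j-\bar v_j)^2\leq C/n$. Recall that $\|\theta\|_4^4\leq|\theta^3|\leq C/n$ and $\|\theta\|_\infty\leq30n^{-1/3}$. Hence the first two error terms above have mean at most $Cq/n$, and the third has mean $O(1/n)$. Also $t^3\bE_u|\langle\theta^3,z-\bar v\rangle|=o(q/n)$. By \eqref{eq:drift},
\[
\bE_u\Big|\Xi-\frac\kappa6\,t^6\,|\Pi\theta^3|^2\Big|\leq\frac{Cq}n .
\]

Under $\sigma$ we have $n^2\|\omega\|_6^6\to15$ and $n\|\omega\|_4^4\to3$ in probability. By Lemma \ref{lem:sigmaM}, the Cauchy--Schwarz inequality and Lemma \ref{lem:mu}(i), the same holds for $\omega(u)$ under $\mu$. Since $|\theta-\omega(u)|=O(n^{-1/2})$ for regular $u$, we obtain
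\[
|\Pi\theta^3|^2=\|\theta\|_6^6-\|\theta\|_4^8\geq5/n^2
\]
outside a set of $\mu$-measure $o(1)$.

Irregular $u$ are negligible. Indeed, $|\Xi|\leq Cn^5(1+|u|)$ and $|u|\leq C/(1-T)$, so it suffices to combine \eqref{eq:irr} with Lemma \ref{lem:mu}(iii). As $t^2\sim2q$ and $\mu(\R^n)\leq C$, we arrive at
\[
\int\bE_u\Big(\frac{|\kappa|q^3}{n^2}-\sgn(\kappa)\,\Xi\Big)_+d\mu\leq\frac{Cq}n .
\]
Now use Markov's inequality, Propositions \ref{prop:facets} and \ref{prop:vol}, and \eqref{eq:div}. If $|\kappa|a^2$ is large enough, then with probability at least $0.8$,
\begin{equation}\label{eq:Qlarge}
\frac1{|P_N|}\int_{P_N}|Q|\geq\frac{|\kappa|q^3}{2n^2}.
\end{equation}

\subsection{Completion of the proof}
With probability at least $1/2$, the following hold together: \eqref{eq:Qlarge}, \eqref{eq:couple}, $\delta(K_N)=O(1/n)$ by \eqref{eq:final}, and $v:=\vr(K_N)\leq C\sqrt q$ because $\bE|P_N|\leq C|M|$. Suppose that $\Delta(K_N)<1/(10n)$ for such an outcome.

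Let $\Sigma$ be the covariance matrix of $K_N$, scaled to have determinant $1$. Then $\tr\Sigma\leq n(1+\delta(K_N))=n+O(1)$. Hence $\tr\Sigma=n+O(1)$, and the Hilbert--Schmidt distance from $\Sigma$ to the identity is $O(1)$. For a centred Gaussian vector $g$ with covariance $\Sigma$, Wick's formula now gives
\[
\bE Q(g)=O(1),\qquad\Var\sum_jg_j^4=(96+o(1))n,\qquad\Var|g|^4=(8+o(1))n^3 .
\]
So $\bE|Q(g)|\leq C\sqrt n$. By homogeneity, the mean of $|Q|$ on the ellipsoid
\[
\mathcal E=(1+1/n)^{1/2}\,v\,\Sigma^{1/2}\B_2^n
\]
is at most $Cq^2n^{-3/2}$.

By \eqref{eq:delta}, $\delta(\Sigma^{-1/2}K_N)\leq1/(4n)$. So \eqref{eq:plus} shows that $\mathcal E$ contains three quarters of the volume of $K_N$. Since $|\mathcal E|\leq2|K_N|$, the median of $|Q|$ on $K_N$ is at most $Cq^2n^{-3/2}$. By Proposition \ref{prop:lc}(iii) and \eqref{eq:couple}, the same bound holds for the mean of $|Q|$ on $K_N$, and then on $P_N$. Comparison with \eqref{eq:Qlarge} gives $|\kappa|a\leq C$, which is false for $a\geq a_0(p)$.\hfill$\Box$

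\end{document}
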